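# Sublinear Convergence of a Smoothing Broyden-like Method for Mixed Complementarity Problems without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Fukushima proved that their smoothing Broyden-like method for the mixed complementarity problem converges superlinearly to a regular, strictly complementary solution. In this paper, we show that without strict complementarity the convergence need not even be R-linear. For every dimension $n\ge5$ and every sufficiently small smoothing constant, we construct a linear problem with a P matrix on which the method, with Broyden's original update, has error of exact order $k^{-1/2}$. The starting point may be arbitrarily close to the solution. The initial matrix is large and the initial line search tolerance is small. The starting points and matrices form an open set among those that treat the $n-3$ linear equations of the problem exactly. We also show that, at a regular solution where the normals to the kinks span the space, no infinite run converges Q-superlinearly with unit steps.

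**Key words:** Mixed complementarity problem, smoothing function, Broyden's method, strict complementarity, sublinear convergence

## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable and let $X=\prod_{i=1}^n[l_i,u_i]$, where $-\infty\le l_i<u_i\le\infty$. The mixed complementarity problem MCP(F) asks for an $x\in X$ with $F(x)^T(y-x)\ge0$ for all $y\in X$. Its solutions are the zeros of $\Phi=\Phi^0$, where

$$\Phi_i^\epsilon(x)=2x^{(i)}-l_i-u_i-\sqrt{(x^{(i)}-l_i-F_i(x))^2+\epsilon^2}+\sqrt{(x^{(i)}-u_i-F_i(x))^2+\epsilon^2}$$

is the Chen-Harker-Kanzow-Smale smoothing function. Infinite bounds are understood as limits. Thus $\Phi_i^\epsilon=2F_i$ for a free variable, and

$$\Phi_i^\epsilon(x)=x^{(i)}+F_i(x)-\sqrt{(x^{(i)}-F_i(x))^2+\epsilon^2}$$

when $[l_i,u_i]=[0,\infty)$. An index $i$ is *degenerate* at a solution if the $i$th variable is at a bound and $F_i$ vanishes. Strict complementarity means that no index is degenerate.

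Li and Fukushima [7] based a Newton method and a Broyden-like method on $\Phi^\epsilon$. Their quadratic convergence theorem for the former allows degenerate indices, and so does their global convergence theorem for the latter. Their superlinear convergence theorem for the latter [7, Theorem 5.3] requires strict complementarity. We ask what rate survives when this hypothesis is deleted.

Earlier work gives reasons to expect at least a linear rate. Chen [4] proved local linear convergence of a smoothing Broyden method without differentiability, under a consistency condition on the smoothing. Sun and Han [11] obtained superlinear convergence at nondifferentiable solutions by updating only the smooth part of the equation. A later framework of Li and Fukushima [8] also provides for superlinear convergence without strict complementarity, under suitable conditions.

When the update is applied to a nonsmooth mapping itself, Ip and Kyparisis [6] proved superlinear convergence under strong differentiability at the solution, and Potra, Qi and Sun [10] treated semismooth equations in one variable. The closest negative result that we know is an example of Adly and Ngai [1], in which nonsmoothness spoils the local rate of the classical Broyden update. That example concerns the local iteration, without the smoothing and line search that make the method of [7] globally convergent.

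In this paper, we show that the method of [7] can satisfy

$$K^{-1}k^{-1/2}\le\|x_k-x^*\|\le Kk^{-1/2},\qquad k=1,2,\ldots, \tag{1.1}$$

on a fixed linear problem with a P matrix in five variables. All hypotheses of [7, Theorem 5.3] other than strict complementarity hold. The line search constants are arbitrary and the update is Broyden's original one. The smoothing constant $\gamma$ must be small, which the method itself enforces when $n$ is large. The problem depends on $\gamma$, and the initial data are those described in the abstract. We know of no earlier example of R-sublinear convergence of a smoothing quasi-Newton method on a P-matrix problem.

The example exploits a feature of [7]: the secant equation uses $\Phi^\epsilon$, whereas the right-hand side of the subproblem is $\Phi$. For equations whose scale is much smaller than $\epsilon$, this mismatch turns the method into a fixed point iteration. We use two such equations to drive the iterates around a cycle, along which a third row of the quasi-Newton matrix grows without bound. The $j$th unit step is then preceded by a number of tiny steps proportional to $j$, and it is accepted as soon as it passes the line search, typically with a very small margin.

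Building counterexamples around cycles is an established idea; see Dai [5] for BFGS and Ben Gharbia and Gilbert [2] for the Newton-min method. We also use the projection form of Broyden's update, familiar from [3], and the elimination of exactly represented linear equations, as in Mannel [9].

Section 2 recalls the method and gives a general obstruction to superlinear convergence. Section 3 constructs the problem, Section 4 describes the iterates, and Section 5 proves (1.1). The norm $\|\cdot\|$ is Euclidean, and $x^{(i)}$ denotes the $i$th component of $x$.

## 2. The Smoothing Broyden-like Method and Its Properties

The following is Algorithm 2 of [7].

**Algorithm 1**

**Step 0.** Fix $\rho_1,\rho_2,\bar\theta\in(0,1)$, $\sigma_1,\sigma_2>0$ and $0<\gamma<\min\{1/2,\rho_2\}/\sqrt n$. Take $x_1$, a nonsingular $B_1$, $0<\epsilon_1\le\frac\gamma2\|\Phi(x_1)\|$ and $0<\eta_1\le\|\Phi(x_1)\|$. Set $k=1$.

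**Step 1.** If $\Phi(x_k)=0$, stop. Otherwise set $p_k=-B_k^{-1}\Phi(x_k)$.

**Step 2.** Set $\lambda_k=1$ if
$$\|\Phi^{\epsilon_k}(x_k+p_k)\|\le\rho_2\|\Phi^{\epsilon_k}(x_k)\|-\sigma_1\|p_k\|^2. \tag{2.1}$$
Otherwise let $\lambda_k$ be the largest $\lambda\in\{1,\rho_1,\rho_1^2,\ldots\}$ with
$$\|\Phi^{\epsilon_k}(x_k+\lambda p_k)\|\le\|\Phi^{\epsilon_k}(x_k)\|-\sigma_2\|\lambda p_k\|^2+\eta_k. \tag{2.2}$$

**Step 3.** Set $s_k=\lambda_kp_k$, $x_{k+1}=x_k+s_k$, $y_k=\Phi^{\epsilon_k}(x_{k+1})-\Phi^{\epsilon_k}(x_k)$ and
$$B_{k+1}=B_k+\theta_k(y_k-B_ks_k)s_k^T/\|s_k\|^2,$$
where $|\theta_k-1|\le\bar\theta$ and $B_{k+1}$ is nonsingular.

**Step 4.** If (2.1) holds or $\gamma\|\Phi(x_{k+1})\|\le\epsilon_k$, set $\epsilon_{k+1}=\frac12\min\{\gamma\|\Phi(x_{k+1})\|,\epsilon_k\}$. Otherwise set $\epsilon_{k+1}=\epsilon_k$. Set $\eta_{k+1}=\min\{\eta_k/2,\|\Phi(x_{k+1})\|\}$, increase $k$ and return to Step 1.

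These rules ensure $\epsilon_k\le\gamma\|\Phi(x_k)\|$. The next lemma is a variant of [7, Lemma 4.1].

**Lemma 2.1** *Let $\sigma=\min\{\sigma_1,\sigma_2\}$. For $k\ge m$,*
$$\|\Phi(x_k)\|+\sigma\sum_{l=m}^{k-1}\|s_l\|^2\le4\|\Phi(x_m)\|. \tag{2.3}$$

**Proof** We have $\|\Phi^\epsilon(x)-\Phi^{\epsilon'}(x)\|\le\sqrt n|\epsilon-\epsilon'|$ by [7, (3.4)]. Hence $\|\Phi^{\epsilon_k}(x_k)\|+\sqrt n\epsilon_k$ lies between $\|\Phi(x_k)\|$ and $2\|\Phi(x_k)\|$, and it increases by at most $\eta_k-\sigma\|s_k\|^2$ at iteration $k$. Since $\sum_{l\ge m}\eta_l\le2\|\Phi(x_m)\|$, summation gives (2.3). □

The following theorem shows that smoothing obstructs superlinear convergence at a degenerate solution, whatever the initial data. Its error bound hypothesis holds at every BD-regular solution.

**Theorem 2.1** *Let $x^*$ be a solution near which $\|x-x^*\|\le K\|\Phi(x)\|$ for some $K$. For a degenerate index $i$, let $w_i$ be the gradient of $x^{(i)}-F_i(x)$ at $x^*$. Suppose that Algorithm 1 generates an infinite sequence converging Q-superlinearly to $x^*$, with $\lambda_k=1$ for all large $k$. Then, for every degenerate $i$,*
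$$\lim_{N\to\infty}\frac1N\sum_{k=1}^N\frac{(w_i^T(x_k-x^*))^2}{\|x_k-x^*\|^2}=0. \tag{2.4}$$
*In particular, no such sequence exists if these vectors $w_i$ span $R^n$.*

**Proof** Suppose that the lower bound is active. The other case only changes the sign of the square root below. Let $g$ be the gradient of $x^{(i)}+F_i(x)$ at $x^*$. Then
$$\Phi_i^\epsilon(x^*+v)=g^Tv-\sqrt{(w_i^Tv)^2+\epsilon^2}+o(\|v\|)+O(\epsilon^2).$$

Put $v_k=x_k-x^*$, $t_k=|w_i^Tv_k|/\|v_k\|$ and $\tau_k=\epsilon_k/\|v_k\|$. For large $k$ we have $\|\Phi(x_{k+1})\|\le\|\Phi(x_k)\|/4$, so Step 4 gives
$$\epsilon_{k+1}/\|\Phi(x_{k+1})\|\ge\min\{\gamma/2,\ 2\epsilon_k/\|\Phi(x_k)\|\}.$$
Thus $\tau_k$ is bounded and bounded away from zero.

Write the $i$th row of $B_k$ as $(g+c_k)^T$ and let $\hat s_k=s_k/\|s_k\|$. Since $s_k=-v_k+o(\|v_k\|)$, Steps 1 and 3 yield
$$c_k^T\hat s_k=t_k+o(1),\qquad c_{k+1}^T\hat s_k=t_k-\theta_kD_k+o(1),$$
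where
$$D_k=t_k+\tau_k-\sqrt{t_k^2+\tau_k^2}\in\Big[\frac{t_k\tau_k}{t_k+\tau_k},\,t_k\Big].$$
The update changes $c_k$ only along $\hat s_k$. Therefore, for some $c>0$,
$$\|c_{k+1}\|^2-\|c_k\|^2\le-\theta_k(2-\theta_k)t_kD_k+o(1)\le-ct_k^2+o(1).$$
Summation proves (2.4). If the $w_i$ span $R^n$, then $\sum_i(w_i^Tv_k)^2/\|v_k\|^2$ is bounded away from zero, which contradicts (2.4). □

The last assertion already applies to $F(x)=2x$ on $[0,\infty)$. It does not exclude linear convergence, to which we now turn.

## 3. A P-Matrix Problem and Its Properties

Let $h>0$ be small, and put
$$\varrho=\sqrt{1-h},\qquad T=1+\varrho^2-11h^2,\qquad\psi=h^{1/3}.$$
Define linear forms in $t=(t_1,t_2,t_3)$ by
$$G_1=t_2+\varrho t_1,\quad G_2=t_2-\varrho t_1,\quad W_1=t_3+\varrho t_2,\quad W_2=t_3-\varrho t_2,$$
$$f=t_3-Tt_2+\varrho^2t_1,\qquad g=h^2(t_2+\tfrac25f),$$
and let $\phi=\min\{f,g\}$. The surface $\Gamma=\{t\mid\phi(t)=1\}$ is a graph over $(t_1,t_2)$. Let $H:\Gamma\to\Gamma$ send $t$ to the point whose first two coordinates are $(t_2,t_3)$.

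From now on, the index $i$ is taken modulo 4.

**Lemma 3.1** *For small $h$, the map $H$ has a cycle*
$$X_i=(q_{i-1},q_i,q_{i+1})+(h^{-2}-\tfrac25)(1,1,1),$$
*where $(q_1,q_2,q_3,q_4)=(2,2,-8,-8)+O(h)$ and*
$$D:=q_2-q_1=-30h+O(h^2),\qquad D':=q_4-q_3=80h+O(h^2). \tag{3.1}$$
*We have $f<g$ at $X_1,X_2$, $g<f$ at $X_3,X_4$, and $W_1,W_2>0$ at all four points. There are arbitrarily small neighborhoods $U_i$ of $X_i$, open in $\Gamma$, such that $H(\mathrm{cl}\,U_i)\subset U_{i+1}$.*

**Proof** At a point of the displayed form, $g=1+h^2(q_i+\frac25(f-1))$. So $\phi=1$ is equivalent to $f=1+\frac52\max\{0,-q_i\}$, that is, to
$$q_{i+1}=Tq_i-\varrho^2q_{i-1}-10+\tfrac{22}5h^2+\tfrac52\max\{0,-q_i\}. \tag{3.2}$$
For $h=0$, this recurrence has the periodic solution $(2,2,-8,-8)$. With these signs fixed, the four-step map is affine. Its linear part has determinant $(1-h)^4$, and at $h=0$ it is
$$\begin{pmatrix}-1/2&-1\\1&0\end{pmatrix}^2\begin{pmatrix}2&-1\\1&0\end{pmatrix}^2,$$
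which has trace $3/4$. For small $h$ the eigenvalues are therefore nonreal, with modulus $(1-h)^2$. Hence the cycle persists, depends smoothly on $h$, and is attracting for $h>0$. Take for $U_1$ a small ball in a norm for which $H^4$ contracts, and for $U_2,U_3,U_4$ slight enlargements of its successive images.

Subtracting the equations (3.2) for $i=1,2$, and those for $i=3,4$, gives
$$3D+D'=-10h+O(h^2),\qquad D+\tfrac12D'=10h+O(h^2).$$
This proves (3.1). The sign of $g-f$ at $X_i$ is that of $q_i$. Finally, $W_l(X_i)=(1\pm\varrho)h^{-2}+O(1)>0$. □

We introduce new coordinates and a norm on $R^3$ by
$$\xi(t)=\frac{(t_1+2t_2,\,-t_2)}{10},\qquad z(t)=\frac{9\psi(t_1+t_3)}{D+D'},\qquad|t|^2=\|\xi(t)\|^2+z(t)^2.$$
Dot products, cross products and gradients on $R^3$ will refer to the orthonormal coordinates $(\xi,z)$. Linear forms are identified with vectors accordingly. Let $d$ be the vector with $\xi(d)=0$ and $z(d)=1$. Then
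$$0<g(d)<f(d)=\frac{D+D'}{9\psi}=O(\psi^2). \tag{3.3}$$

Let $P_i=X_{i+1}-X_i$ and $\Sigma_i=\{P_i+\tau d\mid0\le\tau\le15\psi\}$. Let $\ell_i$ be the form, $f$ or $g$, that attains the minimum at $X_i$. We shall use the following data.

| $i$ | $\Delta_i$ | $\bar\beta_i$ | $\mu_i$ | $\alpha_i$ |
|---|---|---|---|---|
| 1 | $(1,0)$ | $(9,-1)$ | 14 | 0 |
| 2 | $(-2,1)$ | $(5,1)$ | 2 | 20 |
| 3 | $(-1,0)$ | $(-9,1)$ | 14 | 0 |
| 4 | $(2,-1)$ | $(-5,-1)$ | 2 | 0 |

Substitution gives
$$\xi(P_i)=\Delta_i+O(h),\qquad z(P_i)=9(-1)^i\psi=-\psi\bar\beta_i\cdot\Delta_i,\qquad\bar\beta_i-\bar\beta_{i-1}=\mu_i\Delta_i. \tag{3.4}$$

**Lemma 3.2** *For small $h$, every $v\in\Sigma_i$ satisfies $\ell_i(v)=\alpha_i+O(h)$, $f(v)\ne g(v)$, and $\phi(X_i+\lambda v)\ge1$ for $0\le\lambda\le1$.*

**Proof** We have $f(X_i)=1+\frac52\max\{0,-q_i\}$ and $g(X_i)=1+h^2\max\{0,q_i\}$. With (3.3), this gives the first assertion. The values of $f-g$ at $P_1,\ldots,P_4$ are
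$$30h^3+O(h^4),\qquad20+O(h),\qquad-200h+O(h^2),\qquad-20+O(h).$$
The term $\tau d$ adds a number in $[0,84h]$, which proves the second assertion. The third follows from concavity of $\phi$, since $\phi(X_i)=1\le\phi(X_{i+1}+\tau d)$. □

We now define the problem. Let $n\ge5$, $X=R_+^3\times R^{n-3}$ and $\delta\in(0,1)$. The first three components of $x$ and $F(x)$ are related through $t$ by
$$x^{(l)}=\tfrac\delta2(G_l+W_l),\quad F_l=\tfrac\delta2(G_l-W_l)\quad(l=1,2),\qquad x^{(3)}=\tfrac12f,\quad F_3=\tfrac12g. \tag{3.5}$$
Let $Q(t)=\sum_{l\le3}(x^{(l)})^2$ and $\Lambda^2=\max_{|t|=1}Q(t)$. The form $\Lambda^2|t|^2-Q(t)$ is positive semidefinite of rank at most two. Hence it equals $L_4(t)^2+L_5(t)^2$ for linear forms $L_4,L_5$. Put $L_l=0$ for $l>5$, and
$$F_l(x)=x^{(l)}-L_l(t),\qquad l=4,\ldots,n. \tag{3.6}$$

**Proposition 3.1** *For small $h$, (3.5) and (3.6) define a mapping $F(x)=Mx$ with a P matrix $M$. The unique solution of MCP(F) is $x^*=0$, and its degenerate indices are $1,2,3$.*

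**Proof** For $d_1,d_2\in\{\pm1\}$, the coefficient matrix of the forms $G_1+d_1W_1$, $G_2+d_2W_2$ and $t_3-T't_2+\varrho^2t_1$ has determinant
$$\varrho\,\big(2+2d_1d_2\varrho^2+(d_1+d_2)T'\big).$$
This is positive when $|T'|<1+\varrho^2$. Up to positive factors, $f$ and $g$ correspond to $T'=T$ and $T'=T-\frac52$, and both satisfy this inequality.

In particular, $t\mapsto(x^{(1)},x^{(2)},x^{(3)})$ is invertible, so $F$ is well defined. Every principal minor of the leading $3\times3$ block of $M$ is a positive multiple of a ratio of two of these determinants. Finally, $M$ is block triangular, and its other diagonal block is the identity. So $M$ is a P matrix, and the solution $0$ is unique. □

Thus $F$ is a Lipschitz continuous uniform P function, and every matrix whose $l$th row is a convex combination of the $l$th rows of $I$ and $M$ is nonsingular. The problem therefore satisfies all hypotheses of the convergence theorems in [7] except strict complementarity.

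We identify the subspace $V=\{x\mid F_l(x)=0,\ l\ge4\}$ with $R^3$ through $t$. On $V$ we have $\|x\|=\Lambda|x|$, the last $n-3$ components of $\Phi^\epsilon$ vanish, and
$$\Phi_l^\epsilon=\delta G_l-\sqrt{\delta^2W_l^2+\epsilon^2}\quad(l=1,2),\qquad\Phi_3^\epsilon=\phi^\epsilon:=\frac{f+g}2-\sqrt{\frac{(f-g)^2}4+\epsilon^2}. \tag{3.7}$$

## 4. The Iterates and Their Properties

We apply Algorithm 1 to this problem with $\theta_k=1$. Suppose that $x_1\in V$ and that the last $n-3$ rows of $B_1$ are those of $2M$. By induction, these rows never change and all $x_k$ and $p_k$ lie in $V$.

Write the restrictions to $V$ of the first three rows of $B_k$ as
$$\delta(G_1+e_k^1),\qquad\delta(G_2+e_k^2),\qquad b_k.$$
The matrix $B_k$ is nonsingular exactly when these forms are independent. Denote the mean gradients of the three functions (3.7) over $[x_k,x_{k+1}]$, with $\epsilon=\epsilon_k$, by $\delta(G_1+c_k^1)$, $\delta(G_2+c_k^2)$ and $a_k$. We omit the superscript $l$ when an argument applies to both values.

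Let $u_k=p_k/|p_k|$, and let $\Pi_k$ be the orthogonal projection onto $u_k^\perp$. Step 3 becomes
$$e_{k+1}-c_k=\Pi_k(e_k-c_k),\qquad b_{k+1}-a_k=\Pi_k(b_k-a_k). \tag{4.1}$$
We call $\beta_k=\xi(b_k)/z(b_k)\in R^2$ the *slope* of $b_k$.

**Assumption A** (i) $x_1\in V$, and the last $n-3$ rows of $B_1$ are those of $2M$.

(ii) $r_1:=\phi(x_1)\in(0,r_0)$ and $x_1/r_1\in U_1$.

(iii) $|e_1^1|,|e_1^2|<\delta$, $\ z(b_1)>0$, $\ \|\beta_1/\psi-\bar\beta_4\|<h$, and $R_0<|b_1|<2R_0$.

(iv) $\epsilon_1=\frac\gamma2\|\Phi(x_1)\|$ and $0<\eta_1<\eta_0r_1$.

Given $\rho_1,\rho_2,\sigma_1,\sigma_2$, we fix the parameters in the order
$$h,\qquad\{U_i\},\qquad\gamma,\qquad\delta,\qquad1/R_0,\qquad r_0,\qquad\eta_0,$$
each sufficiently small in terms of its predecessors. In particular, $1/R_0$, $\sigma_2r_0$ and $\eta_0$ are at most $\delta$. The constant $\rho_2$ enters only the bound on $\gamma$, and $\rho_1,\sigma_1,\sigma_2$ enter only the choice of $r_0$ and $\eta_0$. All estimates are uniform in $k$, with the following conventions.

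- $O(\cdot)$ hides an absolute constant, and $o(1)$ is bounded by a function of $h$ that tends to zero with $h$.
- $C$ denotes positive constants depending only on $h$, $\{U_i\}$ and $\gamma$. Thus $C\delta$ is as small as we wish.
- A quantity is *negligible* if the parameters after $h$ can be chosen to make it smaller than any prescribed positive function of $h$. We write $A\doteq A'$ if $A-A'$ is negligible.

An iteration is *full* if $\lambda_k=1$ and *short* otherwise. *Stage* $j$ consists of the iterations after the $(j-1)$th full one, up to and including the $j$th. In stage $j$ we take $i\equiv j\pmod4$, let $r=r_j$ be the value of $\phi$ at the first iterate, and put
$$N_j=|b_1|+\psi j.$$

By Lemmas 3.1 and 3.2, there is an $\omega\in(0,h)$, depending only on $h$, such that $|x-X_i|\le\omega$ and $\mathrm{dist}(v,\Sigma_i)\le\omega$ imply
$$W_l(x)>0,\quad f(x)\ne g(x),\quad|\phi(x)-1|\le\tfrac1{20},\quad f(v)\ne g(v),\quad\min_{0\le\lambda\le1}\phi(x+\lambda v)\ge\tfrac12.$$
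We call iteration $k$ of stage $j$ *regular* if $B_k$ is nonsingular, (2.1) fails, and
$$|x_k/r-X_i|\le\omega,\qquad\mathrm{dist}(p_k/r,\Sigma_i)\le\omega,\qquad r\ge(3/4)^{j-1}r_1. \tag{4.2}$$
Conditions (4.2) alone give $\|\Phi(x_k)\|\le2r$ and $\epsilon_k\le2\gamma r$. By (3.7), they also give
$$\|\Phi^{\epsilon_k}(x)\|=\phi(x)+O(\gamma r),\qquad x\in[x_k,x_k+p_k]. \tag{4.3}$$

The first lemma shows that short steps are extremely short.

**Lemma 4.1** *Let iterations $1,\ldots,k$ be regular, with $k$ in stage $j$. Then $\gamma r/9\le\epsilon_k\le2\gamma r$. If iteration $k$ is short, then*
$$\lambda_k\le\frac{C\eta_0}{1-\rho_1}\Big(\frac23\Big)^k\le\frac{\delta}{k^2N_j}. \tag{4.4}$$

**Proof** Since (2.1) has always failed, $\epsilon_k=\frac\gamma2\|\Phi(x_m)\|$ for some $m\le k$. So (2.3) gives $\epsilon_k\ge\gamma\|\Phi(x_k)\|/8\ge\gamma r/9$. It also gives $r=O(r_1)$.

Write $\epsilon=\epsilon_k$ and $\chi(s)=\sqrt{s^2-2\epsilon^2}$. Condition (2.2) is equivalent to $J(\lambda)\le0$, where
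$$J(\lambda)=\chi\big(\|\Phi^\epsilon(x_k+\lambda p_k)\|\big)-\chi\big(\|\Phi^\epsilon(x_k)\|+\eta_k-\sigma_2\lambda^2\|p_k\|^2\big).$$
For $l=1,2$, the function $(\Phi_l^\epsilon)^2-\epsilon^2$ and its first two $\lambda$-derivatives are bounded by $C\delta r^2$ on the segment. Moreover, $\phi^\epsilon\ge r/4$ there. Hence the second derivative of the first term of $J$ differs by at most $C\delta r$ from
$$\frac{d^2}{d\lambda^2}\phi^\epsilon(x_k+\lambda p_k)=-\frac{\epsilon^2\,(f(p_k)-g(p_k))^2}{4\big((f-g)^2/4+\epsilon^2\big)^{3/2}}\le-\frac rC.$$
The second term of $J$ has second derivative bounded by $C\sigma_2r^2$. Thus $J''\le-r/C$ on $[0,1]$.

In a short iteration, $J(1)>0$ and $J(0)\ge-2\eta_k$. Therefore
$$0\ge J(\lambda_k)\ge-2\eta_k+\lambda_k(1-\rho_1)r/C.$$
Since $\eta_k/r\le\eta_0(2/3)^{k-1}$, the first inequality in (4.4) follows. The second holds for small $\eta_0$, because $N_j\le2R_0+k$. □

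We do not bound $e_k$. The next lemma shows instead that it stays close to a small multiple of $b_k$.

**Lemma 4.2** *Let iterations $1,\ldots,k-1$ be regular, let $k$ belong to stage $j$, and let $|b_k|\ge N_j/2$. Then there is a scalar $\kappa$ such that*
$$|\kappa|\le C\delta,\qquad|e_k-\kappa b_k|\le C\delta. \tag{4.5}$$

**Proof** By (3.7) and Lemma 4.1, $|a_m|\le C$ and $|c_m|\le C\delta$ for $m<k$. If iterations $m-1$ and $m$ are short and use the same $\epsilon$, then also
$$|a_m-a_{m-1}|\le C(\lambda_{m-1}+\lambda_m),\qquad|c_m-c_{m-1}|\le C\delta(\lambda_{m-1}+\lambda_m). \tag{4.6}$$
The short steps of a stage move the iterate by at most $C\delta r$ in total. At most one of them reduces $\epsilon$, since a second reduction requires $\|\Phi\|$ to be halved. Thus (4.6) applies to all but at most three indices of each stage. With $a_0=c_0=0$, the variations of $a_m$ and $c_m$ over a stage are therefore at most $C$ and $C\delta$, respectively. By (4.1), for $m\le k$,
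$$|b_m|\le|b_1|+Cj\le CN_j,\qquad|e_m|\le C\delta j\le C\delta N_j. \tag{4.7}$$

Put $w_m=(e_m-c_{m-1})\times(b_m-a_{m-1})$. The identity $\Pi_mv\times\Pi_mv'=u_mu_m^T(v\times v')$ and (4.1) give
$$w_{m+1}=u_mu_m^T(w_m+w_m'),\qquad|w_m'|\le CN_j\big(|c_m-c_{m-1}|+\delta|a_m-a_{m-1}|\big).$$
The sum of $|w_m'|$ over any one stage is at most $C\delta N_j$, and $|w_1|\le\delta N_j$.

Consecutive vectors $\Delta_i$ make an angle whose cosine is $\pm2/\sqrt5$. By (3.4) and (4.2), $|u_{m+1}\cdot u_m|\le0.9$ whenever $m$ and $m+1<k$ belong to different stages. Unrolling the recursion, the contribution of stage $j'<j$ to $w_k$ is thus at most $0.9^{\,j-j'-1}C\delta N_j$. Hence $|w_k|\le C\delta N_j$, and (4.7) gives $|e_k\times b_k|\le C\delta N_j$. Now take $\kappa=e_k\cdot b_k/|b_k|^2$. □

We can now describe the whole run.

**Proposition 4.1** *Under Assumption A, every iteration is regular. Stage $j$ contains between $\psi N_j/5$ and $20\psi N_j$ iterations. Throughout this stage,*
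$$z(b_k)>0,\qquad\|\beta_k\|\le30\psi,\qquad N_j/2\le|b_k|\le2N_j.$$
*Moreover, $r_{j+1}/r_j=1+O(\gamma)$.*

**Proof** Let $\bar x$, $R$ and $E_j$ be the values of $x_k$, $|b_k|$ and $\beta_k/\psi-\bar\beta_{i-1}$ at the first iteration of stage $j$. We prove by induction on $j$ that all earlier iterations are regular, that $z(b_k)>0$ at this first iteration, and that
$$\bar x/r\in U_i,\qquad\|E_j\|\le\tfrac1{10},\qquad|R-N_j|\le\tfrac13N_j,\qquad r\ge(3/4)^{j-1}r_1. \tag{4.8}$$
For $j=1$ this follows from Assumption A. Within stage $j$ we use a second induction. Suppose that the iterations of the stage before $k$ are regular and short, and that
$$z(b_k)>0,\qquad\|\beta_k\|\le30\psi,\qquad\big||b_k|-R\big|\le1. \tag{4.9}$$

*(a) The direction.* Lemma 4.1 gives $|x_k-\bar x|\le C\delta r$, and Lemma 4.2 gives
$$|e_k\cdot v|\le C\delta(|b_k\cdot v|+|v|)\quad\text{for all }v.$$
If $v\in V$ and $B_kv=0$, it follows that $\|\xi(v)\|\le C\delta|v|$ and $|z(v)|\le30\psi\|\xi(v)\|$, so $v=0$. Thus $B_k$ is nonsingular. Since $W_l(x_k)>0$, Step 1 reads
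$$G_l(x_k+p_k)=W_l(x_k)-e_k^l\cdot p_k,\qquad z(p_k)=-\beta_k\cdot\xi(p_k)-\frac{\phi(x_k)}{z(b_k)}.$$
Consequently $|p_k|\le Cr$, and
$$\|(t_1,t_2)(x_k+p_k)-(t_2,t_3)(\bar x)\|\le C\delta r. \tag{4.10}$$
It follows that $p_k/r\doteq P_i+\tau_kd$, where, by (3.4),
$$\tau_k:=-\beta_k\cdot\xi(P_i)-z(P_i)=(\psi\bar\beta_i-\beta_k)\cdot\Delta_i+o(1)\psi. \tag{4.11}$$

Since $\mu_i\|\Delta_i\|^2\in\{10,14\}$, the first value of $\tau_k$ in the stage lies in $[9\psi,15\psi]$. We include in the inner induction the assertion that $\tau_k\le15\psi$ and that the negative part of $\tau_k$ is negligible. Then (4.2) holds.

*(b) The line search.* By (3.3), $\phi(X_{i+1}+\tau d)-1$ has the sign of $\tau$ and modulus at least $g(d)|\tau|$. In view of (4.3), condition (2.2) can hold for $\lambda=1$ only if the positive part of $\tau_k$ is negligible. It can fail only if the negative part is negligible. In particular, the first iteration of the stage fails both (2.1) and (2.2) with $\lambda=1$.

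For a later iteration, put $v_k=p_k-p_{k-1}$. Step 1 and (4.1) give
$$b_k\cdot v_k=-\phi(x_k)-a_{k-1}\cdot p_{k-1}=O(r),$$
because $a_{k-1}\doteq\ell_i$ for a short step. Hence
$$|z(v_k)|\le30\psi\|\xi(v_k)\|+O(r/N_j). \tag{4.12}$$
Together with (4.10), this yields $|v_k|\le C\delta r$. The unit step was rejected at iteration $k-1$, so (4.3) implies
$$\phi(x_k+p_k)\ge(1-O(\gamma))r. \tag{4.13}$$
If $\gamma$ is small relative to $1-\rho_2$, then (2.1) fails. Thus iteration $k$ is regular.

*(c) A short iteration.* In every iteration,
$$b_{k+1}=b_k+\frac{a_k\cdot p_k+\phi(x_k)}{|p_k|^2}\,p_k,\qquad|b_{k+1}|^2-|b_k|^2=\frac{(a_k\cdot p_k)^2-\phi(x_k)^2}{|p_k|^2}. \tag{4.14}$$
In a short one, $a_k\doteq\ell_i$, so $a_k\cdot p_k=(\alpha_i+o(1))r$ by Lemma 3.2. In the coordinates $(\xi,z)$ we have $p_k/r=(\Delta_i,0)+o(1)$. Therefore
$$\beta_{k+1}-\beta_k=\frac1R\Big(\frac{(\alpha_i+1)\Delta_i}{\|\Delta_i\|^2}+o(1)\Big),\qquad\tau_{k+1}-\tau_k=-\frac{\alpha_i+1+o(1)}R, \tag{4.15}$$
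$$|b_{k+1}|^2-|b_k|^2=\frac{\alpha_i^2-1}{\|\Delta_i\|^2}+o(1). \tag{4.16}$$

Thus $\tau_k$ decreases. By (b), $\tau_{k+1}$ is at most $22/R$ below a fixed negligible threshold, which preserves the assertion made in (a). It also follows that the stage has at most $16\psi R$ short iterations. Together they change the slope by at most $16\psi$ and $|b_k|$ by $O(\psi)$. The initial slope has norm less than $10\psi$, so (4.9) is preserved. This completes the inner induction and shows that the stage ends.

*(d) The end of the stage.* At the full iteration we have $\tau_k\doteq0$. By (4.14), this iteration changes the slope and $|b_k|$ by at most $C/R$, and it keeps $z(b_k)$ positive. By (4.15), the total change of the slope orthogonal to $\Delta_i$ is $o(1)\psi$. With (4.11) and (3.4), we obtain
$$E_{j+1}=\Big(I-\frac{\Delta_i\Delta_i^T}{\|\Delta_i\|^2}\Big)E_j+o(1).$$
The product of two consecutive projections here has norm $2/\sqrt5$, and $\|E_1\|<h$. Hence $E_1,\ldots,E_{j+1}$ are $o(1)$, uniformly in $j$.

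The first value of $\tau_k$ was therefore $\psi(\mu_i\|\Delta_i\|^2+o(1))$. By (4.15), the stage has
$$\psi R\Big(\frac{\mu_i\|\Delta_i\|^2}{\alpha_i+1}+o(1)\Big)$$
iterations, which lies within the asserted bounds. By (4.16), $|b_k|$ changes over the stage by
$$\psi\big(\tfrac12\mu_i(\alpha_i-1)+o(1)\big).$$
The four values of $\frac12\mu_i(\alpha_i-1)$ are $-7,19,-7,-1$, and their mean is $1$. At the start of stage $j+1$ we thus have
$$\big||b_k|-N_{j+1}\big|\le10\psi+o(1)\psi j\le\tfrac13N_{j+1}.$$

Finally, (2.2), (4.3) and (4.13) give $r_{j+1}/r_j=1+O(\gamma)$. By (4.10), the new normalized iterate is as close to $H(\bar x/r)$ as we wish once $\gamma$ and then $\delta$ are small. Since $H(\mathrm{cl}\,U_i)\subset U_{i+1}$, it belongs to $U_{i+1}$. This proves (4.8) for $j+1$. □

## 5. The Rate of Convergence

Let $\nu_j$ be the value of $\|\Phi^{\epsilon_k}(x_k)\|$ at the first iteration of stage $j$. By (4.3), $\nu_j=(1+O(\gamma))r_j$. Call a stage *ordinary* if $\epsilon_{k+1}=\epsilon_k$ at all of its iterations, and *exceptional* otherwise. In this section, $K$ denotes positive constants that may depend on all the data, but not on $j$ or $k$.

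The next lemma shows that an ordinary stage makes very little progress.

**Lemma 5.1** *Under Assumption A, every ordinary stage satisfies*
$$\log\frac{\nu_j}{\nu_{j+1}}\le\frac1{4j}+K\nu_j. \tag{5.1}$$

**Proof** We first sharpen the bound on $v_k=p_k-p_{k-1}$. Let $k-2,k-1,k$ belong to the stage. Fix $l\in\{1,2\}$, take $\kappa$ from Lemma 4.2 at index $k-1$, and put
$$\hat e_m=e_m-\kappa b_m,\qquad\hat c_m=c_m-\kappa a_m,\qquad Z=G_l-W_l-\kappa\phi.$$
The pair $\hat e_m,\hat c_m$ also satisfies (4.1). Hence $\hat e_{k-1}$, $\hat e_k$ and $\hat c_m$ have norm at most $C\delta$. Moreover,
$$(G_l+\hat e_m)\cdot p_m=-Z(x_m),\qquad\hat e_m\cdot p_{m-1}=\hat c_{m-1}\cdot p_{m-1}.$$
Using these equations for $m=k-1$ and $m=k$, we find
$$(G_l+\hat e_k)\cdot v_k=Z(x_{k-1})-Z(x_k)+(\hat e_{k-1}-\hat c_{k-1})\cdot v_{k-1}+(\hat c_{k-2}-\hat c_{k-1})\cdot p_{k-2}.$$
By (4.4) and (4.6), it follows that
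$$\|\xi(v_k)\|\le C\delta\big(|v_k|+|v_{k-1}|+r/N_j\big). \tag{5.2}$$
Combined with (4.12), this gives $|v_k|\le\frac12|v_{k-1}|+O(r/N_j)$. The stage has at least $\psi N_j/5$ iterations, and $N_j>R_0$ is large. So at its last iteration $k$, both $|v_k|$ and $|v_{k-1}|$ are $O(r/N_j)$, and then $\|\xi(v_k)\|\le C\delta r/N_j$ by (5.2).

The last two trial points differ by $v_k+\lambda_{k-1}p_{k-1}$. The gradient of $\phi^\epsilon$ is a convex combination of $f$ and $g$, so its $z$-component is $O(\psi^2)$ by (3.3). The gradients of $\Phi_1^\epsilon$ and $\Phi_2^\epsilon$ have norm at most $C\delta$. Consequently,
$$\nu_{j+1}=\|\Phi^\epsilon(x_k+p_k)\|\ge\|\Phi^\epsilon(x_{k-1}+p_{k-1})\|-\big(O(\psi^2)+C\delta\big)\frac r{N_j}.$$
Since the unit step was rejected at iteration $k-1$, (4.4) gives
$$\|\Phi^\epsilon(x_{k-1}+p_{k-1})\|>\|\Phi^\epsilon(x_{k-1})\|-\sigma_2\|p_{k-1}\|^2\ge\nu_j-C\delta\frac r{N_j}-Kr^2.$$
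As $\nu_{j+1}/\nu_j=1+O(\gamma)$, the left-hand side of (5.1) is at most $(O(\psi^2)+C\delta)/N_j+K\nu_j$. Since $N_j\ge\psi j$, the assertion follows for small $h$ and $\delta$. □

We are ready to prove the main result.

**Theorem 5.1** *For every $\rho_2\in(0,1)$ there is a $\gamma_0>0$ with the following property. Let $n\ge5$, and let $\gamma<\gamma_0$ be admissible in Step 0. Then there is an $n\times n$ P matrix $M$ such that, for $F(x)=Mx$, $X=R_+^3\times R^{n-3}$ and any $\rho_1\in(0,1)$, $\sigma_1,\sigma_2>0$, the constants in Assumption A can be chosen so that the following holds. For all initial data satisfying Assumption A, Algorithm 1 with $\theta_k=1$ is well defined and does not terminate, and there is a $K>0$ such that*
$$K^{-1}k^{-1/2}\le\|x_k-x^*\|\le Kk^{-1/2},\qquad\|B_k\|\ge K^{-1}k^{1/2},\qquad k=1,2,\ldots$$

**Proof** Take the problem of Section 3. The estimates above take place in $V$, so the bound $\gamma_0$ does not depend on $n$. By Proposition 4.1, if iteration $k$ belongs to stage $j$, then $k$, $|b_k|$ and $\|x_k-x^*\|$ are of exact orders $j^2$, $j$ and $r_j$, respectively. It remains to prove that $r_j$ is of exact order $1/j$.

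*Upper bound.* The full step of stage $j$ has length at least $\Lambda r_j/2$. Thus (2.3) gives
$$A_j:=\sum_{l\ge j}r_l^2\le Kr_j.$$
Hence $A_j-A_{j+1}\ge A_j^2/K^2$, and so $A_{j+1}\le K^2/j$. By (2.3) again, $r_m\le8r_l$ for $m\ge l$. Therefore $jr_m^2\le64A_{j+1}$ for $m\ge2j$, which proves $r_m\le K/m$ with a new $K$.

*Lower bound.* Let $a\le j$, and suppose that $m$ of the stages $a,\ldots,j-1$ are exceptional. Between two reductions of $\epsilon$, the residual $\|\Phi\|$ is at least halved. Applying (2.3) before the first reduction and after the last, we obtain $\nu_j/\nu_a\le2^{6-m}$.

Put $Y=\log(\nu_a/\nu_j)$, so that $m\le6+Y/\log2$. Each exceptional stage contributes $O(\gamma)\le1/4$ to $Y$. If $Y\ge0$, their total contribution is therefore at most $3/2+Y/2$. Let $K_1$ be the constant in (5.1). Whatever the sign of $Y$, we conclude that
$$\log\frac{\nu_a}{\nu_j}\le3+2\sum_{l=a}^{j-1}\Big(\frac1{4l}+K_1\nu_l\Big). \tag{5.3}$$

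Let $c=\min\{\nu_1,1/(4K_1)\}$, and suppose that $\nu_j<c/j$. Let $j'$ be the last index before $j$ with $\nu_{j'}\ge c/j'$. Then $K_1\nu_l\le1/(4l)$ for $j'<l<j$. With $a=j'+1$, (5.3) gives
$$\log(\nu_{j'+1}/\nu_j)\le3+\log(j/j').$$
Since $\nu_{j'+1}\ge\nu_{j'}/2$, we get $\nu_j\ge c\exp(-3)/(2j)$. This completes the proof. □

**Remark** (i) Step 0 requires $\gamma<1/(2\sqrt n)$. Hence, for $n\ge\max\{5,1/(4\gamma_0^2)\}$, Theorem 5.1 covers every admissible $\gamma$.

(ii) Conditions (ii) and (iii) of Assumption A define a nonempty open subset of the affine space given by condition (i), and $x_1$ may be arbitrarily close to $x^*$.

(iii) Only $O(\sqrt k)$ of the first $k$ iterations are full, where the constant now depends on the data. By (4.4), backtracking in a short iteration $m$ takes at least $m/K$ evaluations of $F$. So the first $k$ iterations cost at least $k^2/K$ evaluations, and the error after $N$ evaluations is at least $K^{-1}N^{-1/4}$.

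## 6. Conclusion

We have shown that strict complementarity cannot be removed from the superlinear convergence theorem for the smoothing Broyden-like method of [7], even if the conclusion is weakened to R-linear convergence. For small $\gamma$ and suitable initial data, the error is of exact order $k^{-1/2}$ on a linear P-matrix problem that satisfies the hypotheses of the quadratic convergence theorem for the smoothing Newton method. Hence no bound $o(k^{-1/2})$ follows from the remaining assumptions.

Our construction uses a large initial matrix and does not provide a monotone problem. We have not determined whether sublinear convergence occurs for strongly monotone problems or with $B_1$ equal to the Jacobian of $\Phi^{\epsilon_1}$ at $x_1$. Nor have we determined whether rates slower than $k^{-1/2}$ are possible.
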